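\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Local Graph Spectra and the Computation of Approximate Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give an algorithm for approximate Nash equilibria of two-person games whose running time is controlled by the spectra of small subgraphs of the weighted graph induced by the game. Let $n$ be the total number of strategies, fix $c\in(0,1]$, and put $K=\lceil n^c\rceil$. Let $\xi_K$ be the largest sum of positive eigenvalues per vertex among induced subgraphs with at most $K$ vertices. For arbitrary rational payoffs and $r=2+\xi_K/\varepsilon$, we compute an $\varepsilon$-approximate equilibrium deterministically in time $2^{\mathrm{poly}(r)}n^{O(r)}$, with constants depending on $c$. The first factor is $2^{O(r\log^5r)}$ if $r\le K$ or $c=1$. Thus bounded $\xi_K$ gives a PTAS with exponent $O(1/\varepsilon)$, even when the corresponding quantity $\xi$ for the whole graph is polynomially large. Under the exponential time and PCP hypotheses for PPAD, the exponent $O(r)$ cannot be lowered to $O(r^{1-\delta})$. Tsaknakis and Spirakis stated the bound $n^{\xi/\varepsilon}$ for win-lose games. We show that it cannot hold in general unless PPAD is solvable in polynomial time.
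\end{abstract}

\section{Introduction and notation}

Finding a Nash equilibrium of a two-person game is PPAD-complete, even with an inverse polynomial error and even with payoffs in $\{0,1\}$ \cite{CDT,CTV}. In polynomial time one can guarantee an error arbitrarily close to $1/3$ \cite{DFM}, and a recent preprint goes below this value \cite{LL}. A PTAS for all games would contradict the exponential time hypothesis for PPAD \cite{Rub}. One therefore looks for parameters of a game that govern the cost of approximating it.

Tsaknakis and Spirakis \cite{TS} proposed a spectral parameter. They associate a graph on $n$ vertices with a win-lose game and let $\xi$ be the sum of its positive eigenvalues divided by $n$. Their main theorem states that an $\varepsilon$-approximate equilibrium can be found in time $n^{\xi/\varepsilon}$.

In this paper the same quantity is measured locally. We let $\xi_K$ be its maximum over the induced subgraphs with at most $K=\lceil n^c\rceil$ vertices, where $c>0$ is fixed but arbitrarily small. With $r=2+\xi_K/\varepsilon$, Theorem~\ref{th:main} finds an $\varepsilon$-approximate equilibrium of any game in time $2^{\mathrm{poly}(r)}n^{O(r)}$. A bound on $\xi_K$ allows the adjacency matrix to be written, outside a few rows, as a matrix of inner products of short vectors plus a sparse error. The inner products are handled by sampling. The sparse error can be made negligible outside a much smaller set of strategies, which has a short description, and the argument is repeated on that set.

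Section~\ref{sec:limits} contains two conditional lower bounds. The first shows that $\xi_K$ cannot be replaced by $\xi$, so the statement in \cite{TS} needs correction. The second shows that our exponent is essentially optimal.

The following conventions are used.
\begin{itemize}
\item $[n]=\{1,\dots,n\}$, $\Delta_n$ is the set of probability vectors on $[n]$, $e_j$ is the $j$-th unit vector, and $\tau$ denotes transposition.
\item $\max(v)$ is the largest entry of $v$, and $D_v$ is the diagonal matrix with diagonal $v$.
\item $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $\|M\|_*$ is the sum of the singular values of $M$, and $\langle Y,M\rangle=\sum_{ij}Y_{ij}M_{ij}$.
\item $M_{I,J}$ is the submatrix with rows $I$ and columns $J$.
\item $\Gamma(U,w)$ is the set of nonnegative vectors indexed by $U$ whose entries are multiples of $1/w$ and sum to at most $1$. It has at most $(|U|+1)^w$ elements.
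\item Inputs are rational. Running times omit a factor polynomial in the input length.
\end{itemize}

\section{Related results}

Lipton, Markakis and Mehta \cite{LMM} solve every game with bounded payoffs in time $n^{O(\log n/\varepsilon^2)}$. This is conditionally almost optimal in both $n$ and $\varepsilon$ \cite{Rub,Gol}. Faster algorithms exploit the sum $R+C$ of the payoff matrices. They apply when it has small rank \cite{KT}, small approximate rank \cite{ALSV}, at most $s$ nonzero entries per column \cite{Bar}, or small VC dimension or factorization norm $\gamma_2$ \cite{ALS}. The table lists the bounds closest to ours. Factors independent of $n$ are omitted, and $\tilde O$ hides a logarithmic factor.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Method & Payoffs & Time\\
\hline
Small supports \cite{LMM} & bounded & $n^{O(\log n/\varepsilon^2)}$\\
Sparsity \cite{Bar} & bounded & $n^{O(\log s/\varepsilon^2)}$\\
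Approximate rank, covers \cite{ALSV,ALS} & bounded & $n^{\tilde O(\gamma_2(R+C)^2/\varepsilon^2)}$\\
Stated in \cite{TS}; see Theorem~\ref{th:pad} & win-lose & $n^{\xi/\varepsilon}$\\
This paper & arbitrary & $n^{O(1+\xi_K/\varepsilon)}$\\
\hline
\end{tabular}
\end{center}

We always have $\xi_K\le\gamma_2(R+C)/2$. Compared with the third line, we therefore take the square root of the exponent and use a parameter that can be polynomially smaller. Our bound is better than the first two when $\xi_K$ is small compared with $\log n/\varepsilon$ and $\log s/\varepsilon$, respectively. It does not dominate them on all games.

For a single graph, either of $\xi$ and $\xi_K$ may be the larger. On a class of graphs closed under induced subgraphs, a constant bound on $\xi$ is also a bound on $\xi_K$. For such classes we obtain the PTAS stated in \cite{TS}, up to a constant factor in the exponent. We also allow weights, and graphs with $\xi=n^{\Omega(1)}$.

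Several ingredients are known. Sampling in Euclidean space is Maurey's method, used for equilibria in \cite{Bar}. Multiplying two errors of order $k^{-1/2}$ is familiar from entropy estimates for products of operators \cite{Carl}, and it makes the case of bounded $\gamma_2$ easy. The difficulty here is that no bounded factorization need exist. Section~\ref{sec:local} adapts arguments from \cite{MNT,MY,LSV}. The sampling step of Section~\ref{sec:dec} is modelled on sampling estimates for the cut norm \cite{AFKK}. Describing a set through the neighbourhoods of a few vertices is in the spirit of Kleitman and Winston \cite{KW}.

\section{Reduction to the induced graph}

Let $(R,C)$ be a game with $n$ strategies in total. The sum of the two players' regrets at a pair $(p,q)$ of mixed strategies is
\begin{equation}\label{eq:bim}
f(p,q)=\max(Rq)+\max(C^\tau p)-2x^\tau Sx,
\end{equation}
where
\[
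x=\frac12\begin{pmatrix}p\\q\end{pmatrix}\in\Delta_n,\qquad
S=\begin{pmatrix}0&R+C\\(R+C)^\tau&0\end{pmatrix}.
\]
The pair is an $\varepsilon$-approximate equilibrium if each regret is at most $\varepsilon$, so $f(p,q)\le\varepsilon$ suffices.

We also treat the symmetric problem studied in \cite{TS}. Given an $n\times n$ matrix $A$, it asks for $x\in\Delta_n$ with $f_A(x)\le\varepsilon$, where
\begin{equation}\label{eq:sym}
f_A(x)=\max(Ax)-\tfrac12x^\tau Sx,\qquad S=A+A^\tau .
\end{equation}
Subtracting a constant from a column of $A$ does not change $f_A$, so we take $A$ to have zero diagonal. By Nash's theorem, both $f$ and $f_A$ have minimum $0$.

In both problems $S$ is symmetric with zero diagonal. We regard it as the adjacency matrix of a weighted graph, the \textbf{induced graph} of the game. For win-lose games without pure equilibria this is the graph of \cite{TS}.

\begin{definition}
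For a nonempty $T\subseteq[n]$, let $\xi(T)$ be the sum of the positive eigenvalues of $S_{T,T}$ divided by $|T|$. Put $\xi=\xi([n])$ and $\xi_K=\max_{1\le|T|\le K}\xi(T)$.
\end{definition}

Since $S_{T,T}$ has trace zero,
\begin{equation}\label{eq:energy}
\|S_{T,T}\|_*=2|T|\,\xi(T).
\end{equation}

\begin{definition}
Let $h$ be a positive integer. A matrix $M$ is \textbf{$h$-bounded} if $\|M_{I,J}\|_*\le t$ whenever $|I|=|J|=t\le h$.
\end{definition}

The entries of an $h$-bounded matrix lie in $[-1,1]$. Its transpose and its submatrices are $h$-bounded as well.

\begin{theorem}\label{th:norm}
If $K\ge2$, $g>0$ and $g\ge\xi_K$, then $S/(4g)$ is $\lfloor K/2\rfloor$-bounded.
\end{theorem}

\begin{proof}
Let $|I|=|J|=t\le K/2$ and $T=I\cup J$. By (\ref{eq:energy}), $\|S_{I,J}\|_*\le\|S_{T,T}\|_*\le4t\xi_K$. \qed
\end{proof}

\section{Bounded matrices and their properties}\label{sec:local}

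The norm $\gamma_2(M)$ is the least $\gamma$ for which $M=P^\tau Q$, where the columns of $P$ have length at most $1$ and those of $Q$ have length at most $\gamma$. Equivalently, $M$ is the off-diagonal block of a positive semidefinite matrix with diagonal entries at most $\gamma$. The dual norm is $\gamma_2^*(Y)=\max\{\langle Y,M\rangle:\gamma_2(M)\le1\}$. We use three standard facts; see \cite{LSS,MNT}.
\begin{description}
\item[(F1)] $\|M_{I,J}\|_*\le\gamma_2(M)\sqrt{|I||J|}$.
\item[(F2)] Every $Y$ can be written as $D_\alpha^{1/2}WD_\beta^{1/2}$, with probability vectors $\alpha,\beta$ and $\|W\|\le\gamma_2^*(Y)$.
\item[(F3)] If $M$ has $n\ge2$ rows, some vector $\chi$ with entries $\pm1$ satisfies $\|M\chi\|_\infty=O(\gamma_2(M)\sqrt{\log n})$.
\end{description}
For (F2), semidefinite duality gives nonnegative diagonal matrices $D_1,D_2$ of total trace $2\gamma_2^*(Y)$ with $2v^\tau Yw\le v^\tau D_1v+w^\tau D_2w$ for all $v,w$. The vectors $\alpha,\beta$ are their normalized diagonals. Fact (F3) is a consequence of Banaszczyk's theorem \cite{Ban}.

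The first property is a form of the determinant bound for $\gamma_2$ in \cite{MNT}.

\begin{theorem}\label{th:thin}
An $h$-bounded matrix $M$ with $s\le h$ columns has $\gamma_2(M)\le3(1+\ln s)$.
\end{theorem}

\begin{proof}
By the arithmetic-geometric mean inequality for singular values, every minor of $M$ has absolute value at most $1$. Let $\alpha,\beta$ be probability vectors, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $D_\alpha^{1/2}MD_\beta^{1/2}$. The Cauchy--Binet formula gives
\[
\sigma_t^{2t}\le\sigma_1^2\cdots\sigma_t^2\le\sum_{|I|=|J|=t}\det(M_{I,J})^2\prod_{i\in I}\alpha_i\prod_{j\in J}\beta_j\le\frac1{(t!)^2}.
\]
Hence $\sigma_t\le3/t$ and $\sum_t\sigma_t\le3(1+\ln s)$. By (F2), $\langle Y,M\rangle\le3(1+\ln s)\gamma_2^*(Y)$ for every $Y$. \qed
\end{proof}

Next we bound the number of substantially different rows. The proof follows the use of primal and dual sampling by Moran and Yehudayoff \cite{MY}.

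\begin{theorem}\label{th:types}
Let $M$ be $h$-bounded with $u$ columns, and let $s\le h$ be a positive integer. A set of rows of $M$ whose pairwise $\ell_\infty$ distances exceed $72s^{-1/4}$ has at most $(2u)^{s^2}$ elements.
\end{theorem}

\begin{proof}
Put $\theta=12s^{-1/4}$. Given $z$ with $\|z\|_1=1$, draw $j_1,\dots,j_s$ independently with probabilities $|z_j|$. Let $\hat z$ be the average of the vectors $\mathrm{sign}(z_{j_t})e_{j_t}$. Symmetrization with independent random signs $\chi_t$ gives
\begin{equation}\label{eq:sample}
\mathbb E\|M(z-\hat z)\|_\infty\le\frac2s\,\mathbb E\Big\|\sum_t\chi_tMe_{j_t}\Big\|_\infty\le\frac{6(1+\ln s)}{\sqrt s}\le\theta .
\end{equation}
For the second inequality, factor the sampled columns as $P^\tau Q$ by Theorem~\ref{th:thin}. The norm in the middle is then at most $\|\sum_t\chi_tQe_{j_t}\|$, whose mean square over the signs is at most $9s(1+\ln s)^2$.

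There are at most $(2u)^s$ averages $\hat z$ of $s$ signed unit vectors. For each of them select a row at which $M\hat z$ is largest, and let $I$ be the set of selected rows. By (\ref{eq:sample}),
\[
\max(Mz)\le\max_{i\in I}(Mz)_i+2\theta\qquad\text{whenever }\|z\|_1=1 .
\]
By the separation theorem, every row of $M$ is within $\ell_\infty$ distance $2\theta$ of a convex combination of the rows in $I$. Applying (\ref{eq:sample}) to $M^\tau$, this combination is within $\theta$ of an average of $s$ rows in $I$. So $|I|^s$ balls of radius $3\theta$ cover all rows. No ball contains two rows more than $6\theta$ apart. \qed
\end{proof}

The last property uses the rounding method of Lov\'asz, Spencer and Vesztergombi \cite{LSV}; see also \cite{RR}.

\begin{theorem}\label{th:round}
Let $M$ be an $h$-bounded $n\times u$ matrix with $u\le n$ and $n\ge2$. Let $x\ge0$ have sum at most $1$, and let $w$ be a positive integer. Some $\hat z\in\Gamma([u],w)$ satisfies
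\[
\|M(x-\hat z)\|_\infty=
\begin{cases}
O\big(\log(2u)\sqrt{\log n}\,/w\big)&\text{if }u\le h,\\[2pt]
O\big((1/w+1/\sqrt{wh}\,)\log^2n\big)&\text{if }u>h.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $d(t)$ be the least number such that any set of at most $t$ columns has a signed sum of $\ell_\infty$ norm at most $d(t)$. If $u\le h$, Theorem~\ref{th:thin} and (F3) give $d(t)=O(\log(2u)\sqrt{\log n})$. Otherwise, split the columns into $\lceil t/h\rceil$ groups of size at most $h$. Sign each group in this way, and multiply each group by an independent random sign. Hoeffding's inequality and a union bound over the rows give $d(t)=O(\sqrt{\lceil t/h\rceil}\log^2n)$.

A vector in $\Gamma([u],2v)$ has at most $2v$ entries that are odd multiples of $1/(2v)$. Take a signing $\chi$ of these columns as above, negated if necessary so that its sum is nonpositive. Adding $\chi/(2v)$ gives a vector in $\Gamma([u],v)$ and changes the image under $M$ by at most $d(2v)/(2v)$.

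Round $x$ down to $\Gamma([u],2^Jw)$, with $J$ so large that the error is negligible, and apply this step $J$ times. The resulting error is at most $\sum_{j\ge1}d(2^jw)/(2^jw)$, which has the stated order. \qed
\end{proof}

\section{Factorization up to a sparse error}\label{sec:dec}

An $h$-bounded matrix may have a large $\gamma_2$ norm. We show that it is nevertheless close to a matrix of constant $\gamma_2$ norm. Both the average error in a row and the number of exceptional rows can be controlled.

\begin{theorem}\label{th:dec}
Let $M$ be an $h$-bounded $n\times u$ matrix, and let $b\ge2$ be an integer with $b^4\le h$ and $b^{10}\le u\le n$. In polynomial time one can find rational matrices $P,Q$, with columns of length at most $1$ and $3$ respectively, and a set $X$ of fewer than $b^{10}$ rows, such that $E=M-P^\tau Q$ satisfies
\[
\sum_j|E_{ij}|\le\frac{13u}{b}\qquad\text{for all }i\notin X .
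\]
\end{theorem}

\begin{proof}
Put $d=b^{10}$. For an $n\times u$ matrix $E$, let $\Phi(E)$ be the average of the $d$ largest among the numbers $\frac1u\sum_j|E_{ij}|$. Let $q\in\Delta_u$ be uniform. Let $\mathcal Y$ be the set of matrices $Y$ with $|Y_{ij}|\le p_iq_j$ for some $p\in\Delta_n$ satisfying $\max(p)\le1/d$. This set is compact and convex, and $\Phi(E)=\max_{Y\in\mathcal Y}\langle Y,E\rangle$. By the minimax theorem,
\begin{equation}\label{eq:minimax}
\min_{\gamma_2(B)\le2}\Phi(M-B)=\max_{Y\in\mathcal Y}\big(\langle Y,M\rangle-2\gamma_2^*(Y)\big).
\end{equation}
We prove that this value is at most $12/b$. Fix $Y\in\mathcal Y$ with its vector $p$. Put $g=\gamma_2^*(Y)$ and write $Y=D_\alpha^{1/2}WD_\beta^{1/2}$ as in (F2).

\smallskip\noindent\emph{Removing large weights.}
Obtain $\alpha',\beta'$ from $\alpha,\beta$ by replacing the entries larger than $b/d$ by zero, and put $Y'=D_{\alpha'}^{1/2}WD_{\beta'}^{1/2}$. Fewer than $d/b$ rows and $d/b$ columns are affected. All entries of $p$ and $q$ are at most $1/d$, so
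\begin{equation}\label{eq:trim}
|\langle Y-Y',M\rangle|\le2/b .
\end{equation}
Define the probability vector $p'=\frac12\big(\alpha'+(2-\|\alpha'\|_1)p\big)$. It satisfies $p'\ge\alpha'/2$, $p'\ge p/2$ and $\max(p')\le b/d$. Define $q'$ from $\beta'$ and $q$ in the same way. Let $Z_{ij}=Y'_{ij}/(p'_iq'_j)$, with $0/0=0$. Then
\[
|Z_{ij}|\le4,\qquad\big\|D_{p'}^{1/2}ZD_{q'}^{1/2}\big\|\le2g .
\]

\noindent\emph{Sampling a small submatrix.}
Put $t=b^4$. Draw rows $i_1,\dots,i_t$ from $p'$ and $t$ columns from $q'$, all independently. Let $\hat Z$ and $\hat M$ be the resulting $t\times t$ matrices, so that $\mathbb E\langle\hat Z,\hat M\rangle=t^2\langle Y',M\rangle$. A row or column is repeated with probability at most $t^2b/d=1/b$, and then we use $\langle\hat Z,\hat M\rangle\le4t^2$. Otherwise $\hat M$ is a submatrix of $M$, and $\|\hat M\|_*\le t$. Therefore
\begin{equation}\label{eq:test}
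\langle Y',M\rangle\le\frac{\mathbb E\|\hat Z\|}{t}+\frac4b .
\end{equation}

Let $v_i=(Z_{ij}\sqrt{q'_j})_j$, a vector of length at most $4$, and let $G$ be the Gram matrix of $v_{i_1},\dots,v_{i_t}$. Given the rows, $\hat Z\hat Z^\tau$ has mean $tG$, and each of its $t^2$ entries has variance at most $256t$. Bounding the deviation by its Frobenius norm gives
\[
\mathbb E\|\hat Z\|^2\le t\,\mathbb E\|G\|+16t^{3/2}.
\]
Moreover, $\|G\|=\|\sum_sv_{i_s}v_{i_s}^\tau\|$. The summands are independent and have Frobenius norm at most $16$. Their common mean has operator norm at most $4g^2$. Thus $\mathbb E\|G\|\le4g^2t+16\sqrt t$, and
\[
\mathbb E\|\hat Z\|\le\sqrt{4g^2t^2+32t^{3/2}}\le t\,(2g+6/b).
\]
With (\ref{eq:trim}) and (\ref{eq:test}), this yields $\langle Y,M\rangle\le2g+12/b$, as required.

\smallskip\noindent\emph{Computation.}
The left side of (\ref{eq:minimax}) minimizes a convex function over positive semidefinite matrices with diagonal at most $2$. Solve it to within $1/(2b)$ by the ellipsoid method, factor the solution approximately, and round the factors. This gives rational $P,Q$ with the stated lengths and $\Phi(M-P^\tau Q)\le13/b$. By the definition of $\Phi$, fewer than $d$ rows have $\sum_j|E_{ij}|>13u/b$. These form $X$. \qed
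\end{proof}

\section{Approximating an equilibrium}

The only nonconvex term in (\ref{eq:bim}) and (\ref{eq:sym}) is a positive multiple of $-\frac12x^\tau Sx$. We approximate it on all of $\Delta_n$ by the minimum of a short list of convex functions.

Fix a constant $c'\in(0,1]$. Through Theorem~\ref{th:approx}, let $S$ be a symmetric $h$-bounded matrix of order $n\ge16$ with $h\ge n^{c'}$, and let $k$ be an integer with $2\le k\le5000h$. Implicit constants may depend on $c'$. The list has one function for each outcome of the choices below.

\paragraph{The sets.}
Start with $U_0=[n]$. For $l=0,1,\dots$ put
\[
u_l=|U_l|,\qquad a_l=(l+1)^2,\qquad b_l=\lfloor\min(u_l,h)^{1/12}\rfloor .
\]
If $b_l<(27k^2a_l^3)^2$, put $L=l$ and stop. Otherwise do the following.
\begin{enumerate}
\item Apply Theorem~\ref{th:dec} to $S_{[n],U_l}$ with $b=b_l$, obtaining $P_l,Q_l,X_l,E_l$. For $i\notin X_l$ put
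\[
N_l(i)=\{j\in U_l:|(E_l)_{ij}|>1/(ka_l^2)\}.
\]
\item Compute greedily a maximal set $F_l\subseteq[n]\setminus X_l$ of indices whose rows in $E_l$ have pairwise $\ell_\infty$ distances greater than $1/a_l^2$.
\item \emph{Choose} a set $I_l\subseteq[n]\setminus X_l$ made up of at most $ka_l$ members of $F_l$ and at most $k/a_l$ further indices. Put
\[
U_{l+1}=X_l\cup\bigcup_{i\in I_l}N_l(i).
\]
\end{enumerate}
The sets $U_l$ need not be nested. The sets $V_l=U_l\setminus\bigcup_{l'>l}U_{l'}$, for $0\le l\le L$, partition $[n]$.

\paragraph{The grid points.}
\emph{Choose} $\hat x\in\Gamma([n],k)$, a vector $\hat z_l\in\Gamma(U_l,ka_l^2)$ for each $l<L$, and $\hat z_L\in\Gamma(U_L,w)$. Here $w$ is taken so that the error in Theorem~\ref{th:round} for $S_{[n],U_L}$ is at most $1/k$. If $u_L\le h$ we can take $w=O(k\log(2u_L)\sqrt{\log n})$. Otherwise we can take $w=O(k\log^4n)$, because $k\le5000h$. If $U_L$ is empty, then $\hat z_L=0$.

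\paragraph{The function.}
Vectors indexed by $U_l$ are extended by zeros when necessary. For $x\in\Delta_n$, let $x_l$ agree with $x$ on $V_l$ and vanish elsewhere, and put $y_l=x_0+\dots+x_{l-1}+\frac12x_l$. Define $\hat y_l$ from $\hat x$ in the same way. We write $x(j)$ for the $j$-th entry of $x$. Since $S$ is symmetric,
\begin{equation}\label{eq:split}
\tfrac12x^\tau Sx=\sum_{l=0}^Ly_l^\tau Sx_l .
\end{equation}
For $l<L$ put $B_l=P_l^\tau Q_l$ and
\begin{align*}
\psi_l(x)&=\hat y_l^\tau B_lx_l+y_l^\tau B_l\hat z_l-\hat y_l^\tau B_l\hat z_l,\\
\pi_l(x)&=\frac{\|P_l(y_l-\hat y_l)\|^2}{2a_l}+\frac{a_l\|Q_l(x_l-\hat z_l)\|^2}{2}+\max_{i\notin X_l}\sum_{j\in V_l}|(E_l)_{ij}|\,x(j).
\end{align*}
For the last level put $\psi_L(x)=y_L^\tau S\hat z_L$ and $\pi_L(x)=\|S(x_L-\hat z_L)\|_\infty$. The function placed on the list is
\[
\varphi(x)=\sum_{l=0}^L\big(\pi_l(x)-\psi_l(x)\big).
\]
It is convex, since every $\psi_l$ is affine and every $\pi_l$ is convex.

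\begin{theorem}\label{th:count}
The list has $2^{O(k\log^5k)}n^{O(k)}$ members and can be generated within the same time bound.
\end{theorem}

\begin{proof}
Let $l<L$. Theorem~\ref{th:dec} gives $|N_l(i)|\le13ka_l^2u_l/b_l$ and $|X_l|\le b_l^{10}\le u_l/b_l$. Since $|I_l|\le2ka_l$ and the construction did not stop,
\[
u_{l+1}\le27k^2a_l^3\,u_l/b_l\le u_l/\sqrt{b_l}.
\]
As $b_l\ge729$, we have $b_l^{13}\ge(b_l+1)^{12}>\min(u_l,h)\ge u_l^{c'}$. Hence $u_{l+1}\le u_l^{\omega}$ with $\omega=1-c'/26$. It follows that $\log u_l\le\omega^l\log n$ for $l<L$, and that $L=O(\log\log n)$.

By (F1), $E_l/4$ is $h$-bounded. Apply Theorem~\ref{th:types} to it with $s=(288a_l^2)^4\le b_l^4\le h$. This gives $\log|F_l|=O(a_l^{16}\log u_l)$. The number of choices for $I_l$ and $\hat z_l$ is at most
\[
(|F_l|+1)^{ka_l}(n+1)^{k/a_l}(u_l+1)^{ka_l^2}=\exp\Big(O\big((a_l^{17}\omega^l+1/a_l)\,k\log n\big)\Big).
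\]
Both $\sum_la_l^{17}\omega^l$ and $\sum_l1/a_l$ converge. So all levels $l<L$, together with $\hat x$, contribute $n^{O(k)}$ choices.

At the last level $\min(u_L,h)<(27k^2a_L^3)^{24}$. Suppose first that $1\le u_L\le h$. Then $\log(2u_L)=O(\log k+\log a_L)$, and $\log^4a_L=O(\log n)$. The logarithm of the number of choices for $\hat z_L$ is
\[
O\big(k\log^2(2u_L)\sqrt{\log n}\big)=O\big(k\log n+k\log^4(2u_L)\big)=O(k\log n+k\log^4k).
\]
If $u_L>h$, then $n^{c'}<(27k^2a_L^3)^{24}$, which forces $\log n=O(\log k)$. The logarithm of the number of choices is then $O(k\log^5n)=O(k\log^5k)$. All steps other than the choices take polynomial time. \qed
\end{proof}

\begin{theorem}\label{th:approx}
Let $x\in\Delta_n$. Every $\varphi$ on the list satisfies $\varphi(x)\ge-\frac12x^\tau Sx$, and some $\varphi$ on the list satisfies $\varphi(x)\le-\frac12x^\tau Sx+42/k$.
\end{theorem}

\begin{proof}
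For $l<L$,
\[
y_l^\tau Sx_l-\psi_l(x)=\big(P_l(y_l-\hat y_l)\big)^\tau Q_l(x_l-\hat z_l)+y_l^\tau E_lx_l .
\]
The vector $y_l$ is nonnegative with sum at most $1$. It vanishes on $X_l$, because $X_l\subseteq U_{l+1}$. Hence $|y_l^\tau Sx_l-\psi_l(x)|\le\pi_l(x)$, and this clearly holds for $l=L$ too. By (\ref{eq:split}),
\[
0\le\varphi(x)+\tfrac12x^\tau Sx\le2\sum_{l=0}^L\pi_l(x).
\]
It remains to make the choices so that $\sum_l\pi_l(x)\le21/k$.

We first choose the sets, level by level. Fix $l<L$ and omit it from the notation. The mass of a set is its probability under $x$. Call $j\in U$ \emph{uncovered} if it lies in no $N(i)$ with $i\in I$. Starting from $I=\emptyset$, we run two phases.

In the first phase, suppose that for some $i\notin X$ the uncovered $j$ with $|E_{ij}|>2/a^2$ have mass greater than $1/(ka)$. By maximality, some $i'\in F$ has its row within $1/a^2$ of row $i$. All these $j$ belong to $N(i')$, and we add $i'$ to $I$. We repeat this while possible, which is at most $ka$ times.

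In the second phase, while some $i\notin X$ has uncovered mass greater than $a/k$ in $N(i)$, we add $i$ to $I$. This happens at most $k/a$ times, so $I$ is a permitted choice.

All elements of $V_l$ remain uncovered, and $|E_{ij}|\le4$. For $i\notin X$, split the entries of row $i$ at the absolute values $2/a^2$ and $1/(ka^2)$. This gives
\[
\sum_{j\in V_l}|E_{ij}|\,x(j)\le4\cdot\frac1{ka}+\frac2{a^2}\cdot\frac ak+\frac1{ka^2}\le\frac7{ka}.
\]

With all sets now fixed, let $\hat x$ be the average of $k$ independent vectors $e_j$, with $j$ drawn from $x$. Then $P_l\hat y_l$ is an average of $k$ independent vectors of length at most $1$ and mean $P_ly_l$. So $\mathbb E\|P_l(y_l-\hat y_l)\|^2\le1/k$. Consequently, for some $\hat x$ the first terms of the $\pi_l$ sum to at most $\sum_{l<L}1/(2ka_l)$.

Obtain $\hat z_l$ similarly from $ka_l^2$ draws, replacing $e_j$ by zero when $j\notin V_l$. Some outcome has $\|Q_l(x_l-\hat z_l)\|^2\le9/(ka_l^2)$. Finally, Theorem~\ref{th:round} provides $\hat z_L$ with $\pi_L(x)\le1/k$. Altogether,
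\[
\sum_{l=0}^L\pi_l(x)\le\Big(\frac12+\frac92+7\Big)\frac1k\sum_{l\ge0}\frac1{(l+1)^2}+\frac1k<\frac{21}k .
\]
\qed
\end{proof}

We can now prove the main result. From here on, $S$ is again the adjacency matrix of the induced graph of the game.

\begin{theorem}\label{th:main}
Fix $c\in(0,1]$. There is a deterministic algorithm that, given a game $(R,C)$ with $n$ strategies and $\varepsilon>0$, finds an $\varepsilon$-approximate Nash equilibrium. With $K=\lceil n^c\rceil$ and $r=2+\xi_K/\varepsilon$, its running time is
\[
2^{O(r\log^5r)}\,n^{O(r)}
\]
if $r\le K$ or $c=1$, and $2^{r^{O(1)}}n^{O(r)}$ in all cases. The constants depend only on $c$, and $\xi_K$ need not be known. The same bounds hold for finding $x\in\Delta_n$ with $f_A(x)\le\varepsilon$.
\end{theorem}

\begin{proof}
Enumeration of supports finds an exact solution in time $2^{O(n)}$. We may therefore assume that $n\ge16$ and $h=\lfloor K/2\rfloor\ge n^{c/2}$.

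Suppose we have an integer $\rho$ with $r\le\rho\le2K$. Put $g=\rho\varepsilon\ge\xi_K$ and $k=672\rho\le5000h$. By Theorem~\ref{th:norm} we can build the list for $S/(4g)$, with $c'=c/2$. For each $\varphi$ on it, minimize
\[
\max(Rq)+\max(C^\tau p)+16g\,\varphi(x)
\]
over all pairs $(p,q)$, with $x$ as in (\ref{eq:bim}). After a variable is introduced for each maximum, this is a convex quadratic program with linear constraints. It can be solved exactly in polynomial time \cite{KTK}.

By Theorem~\ref{th:approx}, each objective is at least $f(p,q)$ everywhere. At an exact equilibrium, one of them is at most $16g\cdot42/k=\varepsilon$. A minimizer of that objective has $f(p,q)\le\varepsilon$. For the symmetric problem, minimize $\max(Ax)+4g\varphi(x)$ instead.

As $r$ is unknown, try $\rho=2,4,8,\dots$ up to $2K$. Cut off each attempt at the time bound that would apply if $\rho\ge r$, and stop when an output is verified to be $\varepsilon$-approximate. If $r\le K$, this happens with $\rho<2r$, and Theorem~\ref{th:count} gives the running time. If all attempts fail, then $r>K$, and we enumerate supports at the additional cost $2^{O(n)}\le2^{O(r^{1/c})}$. \qed
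\end{proof}

In particular, every class of games with $\xi_{\lceil n^c\rceil}=O(1)$ for some fixed $c$ has a PTAS in which the exponent of $n$ is $O(1/\varepsilon)$. The following estimates identify such classes.

\begin{theorem}\label{th:classes}
For every $K$, the quantity $\xi_K$ is a subadditive function of $S$, and:
\begin{enumerate}
\item $\xi_K\le\gamma_2(S)/2$, and for a game $(R,C)$ also $\xi_K\le\gamma_2(R+C)/2$;
\item if $|S_{ij}|\le1$ and all subgraphs with at most $K$ vertices have average degree at most $d$, then $\xi_K\le\sqrt d/2$;
\item if $|S_{ij}|\le1$ and $S$ has $m$ positive eigenvalues, then $\xi_K\le\sqrt m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Subadditivity and the first bound follow from (\ref{eq:energy}) and (F1). If $T$ consists of rows $I$ and columns $J$ of a game, then $\xi(T)=\|(R+C)_{I,J}\|_*/(|I|+|J|)$, and (F1) applies again. In item 2 the squared eigenvalues of $S_{T,T}$ sum to at most $d|T|$. In item 3 they sum to at most $|T|^2$, and by interlacing at most $m$ eigenvalues are positive. Both claims follow from the Cauchy--Schwarz inequality. \qed
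\end{proof}

To see how far $\xi_K$ can lie below $\xi$, take a random graph with edge probability $n^{-1/2}$ and $K=\lceil n^{1/4}\rceil$. For $t\le K$, the expected number of $t$-sets spanning at least $5t$ edges is at most $n^{-t/4}$. So $\xi_K\le\sqrt{10}/2$ with high probability. With probability at least $0.9$ we also have $\mathrm{tr}\,S^2=\Omega(n^{3/2})$ and $\mathrm{tr}\,S^4=O(n^2)$. H\"older's inequality $\|S\|_*\ge(\mathrm{tr}\,S^2)^{3/2}(\mathrm{tr}\,S^4)^{-1/2}$ then gives $\gamma_2(S)\ge2\xi=\Omega(n^{1/4})$. The same holds for random bipartite graphs.

\section{Limits of the spectral approach}\label{sec:limits}

The matrices $A$ considered in Section 6 of \cite{TS} satisfy five conditions:
\begin{enumerate}
\item the entries are $0$ or $1$, and no column is zero;
\item the diagonal is zero;
\item $A_{ij}+A_{ji}\le1$ for all $i,j$;
\item no row is entrywise at most another row;
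\item the induced graph is connected.
\end{enumerate}
Even under these conditions, a hard game can be hidden in a graph with small $\xi$.

\begin{theorem}\label{th:pad}
It is PPAD-hard to find $x\in\Delta_n$ with $f_A(x)\le\varepsilon$, given $A$ satisfying conditions 1--5 and $\varepsilon\ge\xi$. Hence no algorithm for these matrices runs in time $n^{O(1+\xi/\varepsilon)}$, unless PPAD is solvable in polynomial time.
\end{theorem}

\begin{proof}
Finding a $\delta$-approximate equilibrium of a win-lose game $(R,C)$ is PPAD-hard for some inverse polynomial $\delta\le1$ \cite{CTV}. Repeatedly delete a strategy whose payoffs are entrywise at most those of another strategy of the same player. A $\delta$-approximate equilibrium of the remaining game is one of the original game.

We may assume that the remaining game has no pure equilibrium. Then each player has at least two strategies, $R_{ij}+C_{ij}\le1$, and no row of $R$ or column of $C$ is zero. No column $j$ of $R$ is zero either, since a cell with $C_{ij}=1$ would be a pure equilibrium. The same holds for the rows of $C$. Thus
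\[
A_0=\begin{pmatrix}0&R\\C^\tau&0\end{pmatrix}
\]
has order $N\ge4$ and satisfies conditions 1--4.

Write $x\in\Delta_N$ as $(\alpha p,(1-\alpha)q)$. We have $f_{A_0}(x)\ge\alpha(1-\alpha)f(p,q)$. Since no column of $A_0$ is zero, also $f_{A_0}(x)\ge1/N-\alpha(1-\alpha)$. So if $f_{A_0}(x)\le\delta/(2N)$, then $\alpha(1-\alpha)\ge1/(2N)$ and $f(p,q)\le\delta$.

We now enlarge $A_0$ to a matrix $A$, writing $i\to j$ for $A_{ij}=1$. Let $t\ge12$ be a multiple of $4$. Add a vertex for each $z\in\mathbb Z_t$, with arcs to $z+1,\dots,z+4$. Add a set $D$ of vertices, one for each four-element subset of $\mathbb Z_t$ that meets every residue class modulo $4$ and is not an interval. Each of them has arcs to its four elements. Finally, each old vertex $i\in[N]$ receives outgoing arcs to all of $D$ and to every $z\not\equiv i\pmod4$. There are $n=N+(t/4)^4$ vertices.

Conditions 1, 2, 3 and 5 are immediate. For condition 4, the supports of the new rows are distinct sets of size four. Each meets every residue class, so it is not contained in the support of an old row. The supports of the old rows contain $D$ and remain mutually incomparable.

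Put $\varepsilon=(\delta/(14N))^2$ and suppose $f_A(x)\le\varepsilon$. Let $\mu$ be the mass of $x$ on the new vertices. Averaging the rows $1,2,3,4$ gives $\max(Ax)\ge3\mu/4$. No arc leads from a new vertex to an old one, so $x^\tau Ax\le(1-\mu)\max(Ax)+\mu^2/2$. Hence $\mu^2/4\le f_A(x)\le\varepsilon$. Conditioning $x$ on the old vertices changes $f_A$ by at most $3\mu$. It gives $x'\in\Delta_N$ with
\[
f_{A_0}(x')\le\varepsilon+6\sqrt\varepsilon\le\delta/(2N),
\]
which solves the original instance.

The set $D$ is independent, so $S=A+A^\tau$ has rank at most $2(N+t)$. The graph has at most $(N+4)n$ edges. By (\ref{eq:energy}) and the Cauchy--Schwarz inequality, $\xi\le\sqrt{(N+t)(N+4)/n}$. This is at most $\varepsilon$ for a polynomially large $t$. \qed
\end{proof}

The second bound uses the following hypothesis, in the form of \cite[Conjecture 2.1]{Gol}.
\begin{description}
\item[(H)] Consider bipartite polymatrix games of degree at most $3$, with $N$ players per side, two actions per player and edge payoffs in $[0,1]$. For some constants $\varepsilon_0,\delta_0>0$, it takes time $2^{N/\mathrm{polylog}\,N}$ to find a profile in which all but a $\delta_0$ fraction of the players have regret at most $\varepsilon_0$.
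\end{description}
It follows from the exponential time hypothesis for PPAD together with the quasilinear PCP conjecture for PPAD \cite{BPR}. A proof of the latter conjecture is given in the preprint \cite{PCP}. Our reduction uses the usual block strategies and matching pennies gadget; compare \cite{CDT,BPR,Gol}.

\begin{theorem}\label{th:lower}
Assume (H), and fix $\delta\in(0,1)$ and $B\ge1$. No algorithm finds $\varepsilon$-approximate equilibria in time $2^{O(\varepsilon^{-B})}n^{O(\varepsilon^{-(1-\delta)})}$ for all $\varepsilon\in(0,1)$ and all games with payoffs in $[-1,1]$ and $\xi_n\le1$.
\end{theorem}

\begin{proof}
By \cite[Lemma 2.2]{Gol}, (H) implies that the following problem takes time $2^{N/\mathrm{polylog}\,N}$ for some constant $\eta\in(0,1)$. We are given $a,b\in[-1,1]^N$ and $G,H\in[-1,1]^{N\times N}$ with at most three nonzero entries in each row and column. We must find $u,v\in[-1,1]^N$ such that, for all $u',v'\in[-1,1]^N$,
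\begin{equation}\label{eq:vi}
(u'-u)^\tau(Gv+a)\le4\eta N,\qquad(v'-v)^\tau(Hu+b)\le4\eta N .
\end{equation}
Let $k=\lceil N^{1/(2B)}\rceil$. Add zero coordinates so that $N=kd$ for an integer $d$. This at most doubles $N$, so it suffices to achieve (\ref{eq:vi}) with $2\eta N$ on the right.

Split the coordinates into $k$ blocks of size $d$. A strategy of either player is a pair $(s,w)$, where $s\in[k]$ and $w\in\{-1,0,1\}^N$ is supported on block $s$. Thus $n=2k3^d$. With $\lambda=\lceil800/\eta\rceil$, the payoffs at row $(s,w)$ and column $(t,z)$ are
\[
R=\tfrac1d\,w^\tau(kGz+a)-\lambda k\,\mathbf 1_{s=t},\qquad
C=\tfrac1d\,z^\tau(kHw+b)+\lambda k\,\mathbf 1_{s=t}.
\]
They are at most $(\lambda+4)k$ in absolute value. Since $\|G+H^\tau\|\le6$ and $\|w\|,\|z\|\le\sqrt d$, we have $\gamma_2(R+C)\le6k+2$. So $\xi_n\le4k$ by Theorem~\ref{th:classes}. Dividing by $(\lambda+4)k$ gives a game of the kind in the statement, and turns the error $\eta$ into $\varepsilon=\Theta(1/k)$.

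Consider an $\eta$-approximate equilibrium of the unscaled game. Let $\mu_s/k$ and $\nu_s/k$ be the probabilities that the row and column player use block $s$. On block $s$, let $u$ and $v$ be the conditional means of their vectors, taken to be zero if the block is unused. Let $\tilde u$ and $\tilde v$ arise by multiplying block $s$ of $u$ and $v$ by $\mu_s$ and $\nu_s$, respectively. The expected payoffs are
\[
\tfrac1N\tilde u^\tau(G\tilde v+a)-\tfrac\lambda k\mu^\tau\nu,\qquad
\tfrac1N\tilde v^\tau(H\tilde u+b)+\tfrac\lambda k\mu^\tau\nu .
\]

Put $\mu^+=\max_s\mu_s\ge1$ and $\nu^-=\min_s\nu_s\le1$. We have $\|\tilde u\|_1,\|\tilde v\|_1\le N$ and $\|\tilde u\|_\infty\le\mu^+$, so the payoffs sum to at most $6\mu^++2$. By deviating to strategies of the form $(s,0)$, the players can obtain $-\lambda\nu^-$ and $\lambda\mu^+$. Hence
\[
\lambda(\mu^+-\nu^-)\le6\mu^++2+2\eta\le10\mu^+ .
\]
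This gives $\mu^+\le2$ and $\mu^+-\nu^-\le\kappa$, where $\kappa=20/\lambda$. Both $\mu$ and $\nu$ have average $1$, so $\sum_s|\mu_s-1|$ and $\sum_s|\nu_s-1|$ are at most $2\kappa k$. Multiplying the blocks of a vector in $[-1,1]^N$ by $\mu$ or by $\nu$ therefore moves it by at most $2\kappa N$ in $\ell_1$.

Each player can change the conditional means while keeping the block probabilities. Thus, for all $u',v'\in[-1,1]^N$,
\[
(\tilde u'-\tilde u)^\tau(G\tilde v+a)\le\eta N,\qquad(\tilde v'-\tilde v)^\tau(H\tilde u+b)\le\eta N .
\]
In the first expression, replacing $\tilde v$ by $v$ costs at most $24\kappa N$. Replacing $\tilde u'-\tilde u$ by $u'-u$ then costs at most $16\kappa N$. In the second, replacing $\tilde v'-\tilde v$ by $v'-v$ costs at most $28\kappa N$. Replacing $\tilde u$ by $u$ then costs at most $12\kappa N$. Since $40\kappa\le\eta$, the pair $(u,v)$ is a solution.

An algorithm as in the statement would thus solve (\ref{eq:vi}) in time $2^{O(k^B+N/k^\delta)}=2^{N^{1-\Omega(1)}}$, including the construction of the game. This contradicts (H). \qed
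\end{proof}

\section{Discussion and future work}

The positive spectrum of the induced graph does bound the cost of approximating an equilibrium, with an exponent linear in $1/\varepsilon$, once it is measured on induced subgraphs. Subgraphs with $n^c$ vertices suffice. Under the assumptions of Section~\ref{sec:limits}, the average over the whole graph does not suffice, and the exponent cannot be improved by a power. Since Theorem~\ref{th:approx} approximates the quadratic form on the entire simplex, the same list can also be used to optimize that form under arbitrary linear constraints.

Some questions remain. The constants in our exponent are very large and grow as $c$ decreases, so the algorithm is not a practical one. What is the true dependence on $c$, and what happens when $K=n^{o(1)}$? The factor $2^{O(r\log^5r)}$ is absorbed by $n^{O(r)}$ when $\log^5r=O(\log n)$. Can it be removed for all $r\le K$?

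Finally, Section~\ref{sec:local} uses only that the minors of order at most $h$ have absolute value at most $1$. The full bound on sums of singular values is needed only in Theorem~\ref{th:dec}. It would be interesting to know whether Theorem~\ref{th:main} remains true with $\xi_K$ replaced by the largest value of $|\det S_{I,J}|^{1/|I|}$ over small square submatrices.

\end{document}
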